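\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\title{Equivalence of Utility Theories on Feasible Allocations:\\ Three People and a Cubic Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya showed that the utilitarian theorems of Harsanyi and Harvey together force NM utility to coincide with Alt's utility. We ask what remains if Harsanyi's axiom is imposed only on lotteries that redistribute a fixed endowment. We treat exchange economies with at least three people and continuous, monotone, self-regarding preferences. We keep Harvey's axiom, and assume that the ethical order is nowhere locally indifferent to transfers between two people. Unless the economy reduces to the division of a single good, the coincidence survives. If four or more people divide a single good, it survives for the ethical utility on feasible allocations, and for individual utilities up to a common linear term. If three people divide a single good, it can fail even for the ethical utility, and we determine the form of every such exception: the marginal utilities move along one plane cubic curve by its Hamiltonian flow. No differentiability is assumed. Among Atkinson's welfare functions with positive inequality aversion, exceptions exist exactly when the aversion is $1$ or $2$.
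\end{abstract}

\section{Introduction}
There are two classical ways to make utility cardinal. The NM utility function is obtained from choices among lotteries, and the utility function of Alt (1936) is obtained from comparisons of improvements. Each has a utilitarian theorem, due to Harsanyi (1955) and Harvey (1999), respectively. Hosoya (2023) proved that when both theorems apply, the two utility functions of each person must coincide. A closely related result had been obtained by Fleurbaey and Mongin (2016).

Hosoya traced the coincidence to Harsanyi's axiom that unanimous indifference between lotteries implies ethical indifference. His explanation uses lotteries that change the consumption of one person and of nobody else. On these lotteries, the axiom makes the society copy the risk attitude of that person, and so forbids it to be more careful. However, such lotteries change the total amount of resources. This suggests a natural compromise. Let the society defer to its members when a lottery only redistributes a given endowment, and leave it free to judge all other risks by itself. Does the coincidence disappear?

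The known results do not answer this question, because their arguments need a set of utility profiles with interior points. When a single good, say a cake, is divided, the feasible utility profiles form a hypersurface.

We answer the question for exchange economies with $n\ge 3$ people whose preferences are continuous, monotone and self-regarding. Harvey's axiom is kept as it is. We add one nondegeneracy condition, which says that the ethical order is nowhere locally indifferent to transfers between two people. It holds, for example, if Alt's utility functions are strictly concave. The answer has three parts.

First, unless everybody has the same linear preference, the coincidence holds for every person (Theorem 1). The excluded case is the division of a cake. Second, if four or more people divide a cake, the two ethical utility functions coincide on feasible allocations, and the two utility functions of an individual can differ only by scale, origin and a linear term common to all people (Theorem 2).

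Third, if three people divide a cake, even the ethical utility functions can differ. Our main result (Theorem 3) determines the form of these exceptions. Plot each person's marginal Alt's utility against his or her weighted marginal NM utility. In every exception these derivatives exist, the three plots lie on one cubic curve, and consumption is the time variable of the Hamiltonian flow of that cubic. Conversely, every suitably placed cubic produces an exception. The exceptions are thus governed by elliptic functions and their degenerations, and they include the familiar utility functions $\log y$, $-1/y$ and $-e^{-y}$.

Some parts of this picture have predecessors. Theorem 1 overlaps with the result of Fleurbaey and Mongin (2016), but makes no assumption on the shape of the set of utility profiles. Qin and Rommeswinkel (2022) axiomatized additive representations on a simplex. Theorem 2 is a uniqueness statement for such representations, and we do not claim priority for statements of this type. For smooth functions in general position, the local appearance of a cubic is an instance of classical theorems of Lie (1882) and Graf and Sauer (1924). The main work in Theorem 3 is to obtain a global result from continuity and monotonicity alone. To our knowledge, the functional equation behind it has been solved globally only in special cases and under smoothness assumptions: see Buchstaber and Perelomov (1996) and Kiss and T\'oth (2026).

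Section 2 sets up the model and recalls the two utilitarian theorems. Section 3 states the results and gives examples. Section 4 discusses their meaning and their assumptions, and Section 5 concludes. All proofs are in the appendix.

\section{Preliminaries}
\subsection{NM Utility and Alt's Utility}
We follow the terminology of Hosoya (2023). Let $\succsim$ be a weak order on a set $X$. A {\bf simple lottery} is a probability measure on $X$ with finite support. A weak order $\succeq$ on simple lotteries is a {\bf probabilistic extension} of $\succsim$ if it ranks Dirac measures as $\succsim$ ranks points. A function on $X$ whose expectation represents $\succeq$ is an {\bf NM utility function}.

An {\bf Alt's system} is a weak order $\ge$ on $X^2$, where the pair $[x,y]$ stands for the move from $y$ to $x$. It {\bf matches} $\succsim$ if $x\succsim y$ is equivalent to $[x,y]\ge [y,y]$. A function $u$ is an {\bf Alt's utility function} if
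\[[x,y]\ge [z,w]\Leftrightarrow u(x)-u(y)\ge u(z)-u(w).\]
An NM utility function of a probabilistic extension and an Alt's utility function of a matching system both represent $\succsim$.

\subsection{Societies and Two Utilitarian Theorems}
A {\bf society} on $X$ is a list $(\succsim_0,...,\succsim_n)$ of weak orders, where $\succsim_0$ is the ethical order and the others belong to individuals. It obeys the {\bf Pareto criterion} if $x\succ_0y$ whenever all individuals weakly prefer $x$ to $y$ and one does so strictly. It is {\bf separable} if $X=\prod_{i=1}^nX_i$ and $x_i=y_i$ implies $x\sim_iy$.

Suppose that each $\succsim_i$ has a probabilistic extension $\succeq_i$ and a matching Alt's system $\ge_i$. Let $v^*,u_1^*,...,u_n^*$ be NM utility functions of the former, and $v,u_1,...,u_n$ be Alt's utility functions of the latter. We use the following two results, in the form of Theorems 1 and 2 of Hosoya (2023).

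\vspace{12pt}
\noindent
{\bf Theorem} (Harsanyi). For any nonempty set $X$, the function $v^*$ has the form $\sum_ia_iu_i^*+b$ with $a_i,b\in\mathbb{R}$ if and only if the following axiom holds.
\begin{itemize}
\item[(i)] If all individuals are indifferent between two simple lotteries, then so is $\succeq_0$.
\end{itemize}

\noindent
{\bf Theorem} (Harvey). Suppose that $X$ is a connected Hausdorff space, the society is separable and obeys the Pareto criterion, and $v,u_1,...,u_n$ are continuous. Then, $v$ has the form $\sum_ia_iu_i+b$ with all $a_i>0$ if and only if the following axiom holds.
\begin{itemize}
\item[(I)] If all individuals regard two moves as equally strong, then so does $\ge_0$.
\end{itemize}

\subsection{Exchange Economies}
Fix $n\ge 3$, a number of goods $L\ge 1$, and a total endowment $\omega\in\mathbb{R}^L_{++}$. Define
\[\Omega=\{y\in\mathbb{R}^L|0\ll y\ll\omega\},\quad X=\Omega^n,\quad \Delta=\Big\{x\in X\Big|\sum_{i=1}^nx_i=\omega\Big\}.\]
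Thus $\Delta$ is the set of {\bf feasible allocations}, and $\Omega$ is the set of bundles that occur in them. For $x\in\Delta$ and $i\neq j$, the {\bf slice} $S_{ij}(x)$ is the set of all $y\in\Delta$ such that $y_k=x_k$ for $k\neq i,j$. We assume the following.
\begin{itemize}
\item[(A1)] The society is separable and obeys the Pareto criterion, and $x_i\gg y_i$ implies $x\succ_iy$.
\item[(A2)] The functions $v^*,u_i^*,v,u_i$ exist and are continuous.
\item[(A3)] Axiom (I) holds.
\item[(A4)] For every $x\in\Delta$ and $i\neq j$, there exists $y\in S_{ij}(x)$ arbitrarily close to $x$ such that $y\not\sim_0x$.
\end{itemize}
In place of (i), we study the following weaker axiom.
\begin{itemize}
\item[(F)] If all individuals are indifferent between two simple lotteries supported in $\Delta$, then so is $\succeq_0$.
\end{itemize}

We regard $u_i$ and $u_i^*$ as functions on $\Omega$. By Harvey's theorem, we can and do normalize Alt's utility functions so that $v(x)=\sum_iu_i(x_i)$. Because $v$ and $v^*$ are continuous and represent the same order on a connected set, $v^*=\varphi\circ v$ for a continuous and strictly increasing function $\varphi$. This function expresses the ethical risk attitude relative to the intensity of improvement, in the sense of Dyer and Sarin (1982). By Harsanyi's theorem applied to the set $\Delta$, axiom (F) holds if and only if
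\begin{equation}\label{main}
\varphi\Big(\sum_{i=1}^nu_i(x_i)\Big)=\sum_{i=1}^ng_i(x_i)\quad\mbox{for all }x\in\Delta
\end{equation}
for some functions of the form $g_i=a_iu_i^*+b_i$. The signs of the weights $a_i$ are not restricted.

We say that the individuals have a {\bf common linear preference} if there exists $\pi\in\mathbb{R}^L$ such that $\pi\cdot x_i$ represents $\succsim_i$ for every $i\ge 1$. In this case, normalize $\pi\cdot\omega=1$. All utility functions then depend only on the shares $\pi\cdot x_i$, and the model reduces to the case $L=1$, $\omega=1$. We call this case a {\bf cake economy}.

\vspace{12pt}
\noindent
{\bf NOTE}: Condition (A4) holds if all $u_i$ are concave and at most one of them is affine on some nonempty open set. Indeed, if (A4) fails, then for some $c$ the function $u_i(y)+u_j(c-y)$ is constant on a ball, and two concave functions with a constant sum are both affine.

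\section{Main Results}
Outside cake economies, the weaker axiom is enough for the coincidence.

\vspace{12pt}
\noindent
{\bf Theorem 1}. Suppose that $n\ge 3$, that (A1)--(A4) and (F) hold, and that the individuals do not have a common linear preference. Then, $u_i^*$ is a positive affine transform of $u_i$ for every $i$, and $\varphi$ is affine on $v(\Delta)$.

\vspace{12pt}
In a cake economy, a common linear term cannot be detected, because the shares add up to one. With four or more people, this is the only new freedom.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Consider a cake economy with $n\ge 3$ that satisfies (A1)--(A4).
\begin{itemize}
\item[1)] If $n\ge 4$ and (F) holds, then $\varphi$ is affine on $v(\Delta)$.
\item[2)] If $\varphi$ is affine on $v(\Delta)$, then (F) holds if and only if there exist real numbers $\alpha_i,\gamma_i$ and $\beta$ such that $\alpha_iu_i^*(y)=u_i(y)+\beta y+\gamma_i$ for all $i$ and $y$.
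\end{itemize}

The remaining case is that of three people, a cake, and a non-affine $\varphi$. For a polynomial $K(p,q)$ of degree three, let $K_p,K_q$ be its partial derivatives and $K_3$ be its homogeneous part of degree three. Let $J$ be the interior of $v(\Delta)$. Consider the equations
\begin{equation}\label{ham}
K(u_i',g_i')=0,\quad u_i''=-K_q(u_i',g_i'),\quad g_i''=K_p(u_i',g_i')\quad (i=1,2,3)
\end{equation}
on $]0,1[$, the equation
\begin{equation}\label{ode}
\varphi''=K_3(1,\varphi')
\end{equation}
on $J$, and the following initial condition.
\begin{itemize}
\item[(C)] There exists $x^0\in\Delta$ such that $s_0=v(x^0)\in J$, $\varphi''(s_0)\neq 0$, and the three points $(u_i'(x_i^0),g_i'(x_i^0))$ are distinct and lie on a line of slope $\varphi'(s_0)$.
\end{itemize}

\noindent
{\bf Theorem 3}. For cake economies with $n=3$ that satisfy (A1)--(A4), the following statements hold.
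\begin{itemize}
\item[1)] Suppose that (F) holds and $\varphi$ is not affine on $v(\Delta)$, and let $g_i$ be as in (\ref{main}). Then, $u_i$ and $g_i$ are real analytic, and $\varphi$ is real analytic on $J$ with $\varphi'>0$ and $\varphi''\neq 0$ throughout $J$. Moreover, (C) holds, and there exists a real polynomial $K$ of degree three that satisfies (\ref{ham}) and (\ref{ode}).

\item[2)] Conversely, suppose that (\ref{ham}), (\ref{ode}) and (C) hold for some such $K$ and some $g_i=a_iu_i^*+b_i$. Suppose also that $\{x\in\Delta|v(x)\in J\}$ is connected, which is true if all $u_i$ are strictly concave. Then, (F) holds.

\item[3)] Let $K$ be any real polynomial of degree three such that some line of positive slope meets the curve $K=0$ in exactly three points, all in $\mathbb{R}^2_{++}$. Then, for every sufficiently small $\varepsilon>0$, the polynomial $\varepsilon K$ arises as in 1) from an economy with $a_1=a_2=a_3=1$.
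\end{itemize}

In particular, if one of the three Alt's utility functions fails to be analytic at a single point, then (F) forces the two ethical utility functions to coincide on $\Delta$.

The reason for the cubic is as follows. Suppose that all functions are smooth. Differentiating (\ref{main}) along transfers, we find that $g_i'(x_i)-\varphi'(v(x))u_i'(x_i)$ does not depend on $i$. Hence, the three points $(u_i'(x_i),g_i'(x_i))$ are collinear whenever $x_1+x_2+x_3=1$. This is the addition law of a cubic curve.

Here are three examples with identical individuals, so that $u_i=u$ and $g_i=u_i^*=u^*$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
u(y)&u^*(y)&\varphi(s)&K(p,q)\\ \hline
-e^{-y}&2y-e^{-2y}-2e^{y-1}&2-s^2&pq-2p^3-2p+2/e\\
\log y&y-\frac{y^2}{2}+\frac{y^3}{3}&e^s+\frac{5}{6}&p^2q-p^2+p-1\\
-\frac{1}{y}&\log\frac{y}{1-y}&-\log(-s-1)&pq^2-(p+q)^2
\end{array}
\]
In each row, $u$ is increasing and strictly concave, $u^*$ is increasing, and $\varphi$ is increasing on $v(X)$. Therefore, (A1)--(A4) hold. Equation (\ref{main}) follows from the three identities below, which are valid on $\Delta$:
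\[\Big(\sum_ie^{-x_i}\Big)^2=\sum_i(e^{-2x_i}+2e^{x_i-1}),\]
\[x_1x_2x_3=\frac16-\sum_i\Big(\frac{x_i^2}{2}-\frac{x_i^3}{3}\Big),\qquad \prod_i\frac{1-x_i}{x_i}=\sum_i\frac{1}{x_i}-1.\]
The last two rows belong to the family of welfare functions of Atkinson (1970). No other strictly concave member of this family is exceptional.

\vspace{12pt}
\noindent
{\bf Corollary 1}. In the situation of 1) of Theorem 3, suppose that $u_1=u_2=u_3=u$. Then, there exist a possibly degenerate Weierstrass function $\wp$ and complex numbers $\alpha_k,\beta_k$ such that
\[u'\Big(\frac13+z\Big)=\frac{\alpha_0+\alpha_1\wp(z)+\alpha_2\wp'(z)}{\beta_0+\beta_1\wp(z)+\beta_2\wp'(z)}.\]
For $\rho>0$, such an economy with $u'(y)=y^{-\rho}$ exists if and only if $\rho=1$ or $\rho=2$.

\section{Discussion}
\subsection{Evaluation of the Weakened Axiom}
Axiom (F) says nothing about lotteries that affect only one person. Hence, the objection that Hosoya (2023) raised against (i) does not apply to it directly. Nevertheless, in the situation of Theorem 1, $v^*$ is an affine combination of the $u_i^*$ on the whole set $\{x\in X|v(x)\in v(\Delta)\}$. Thus, (i) holds for all lotteries on this set, whether feasible or not. A society that defers to its members on redistribution must also defer to them on aggregate risks within this range. Under our other assumptions, one who wants to separate NM utility from Alt's utility must therefore reject Harsanyi's axiom even for pure redistribution.

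In a cake economy, there is a little room. Suppose that $u_i''<0$, and take $\beta>0$ in Theorem 2. For risks in $x_i$ that keep $v$ in $v(\Delta)$, the ethical absolute risk aversion is $-u_i''/u_i'$, while that of person $i$ is $-u_i''/(u_i'+\beta)$. The society is then more careful than each of its members, but a single number fixes all the differences. Only a society of three can also be averse to risk in the sum of Alt's utilities over feasible allocations. The first row of the table shows that this can happen with equal weights and strictly concave NM utility functions.

\subsection{The Role of the Assumptions}
Neither (A4) nor $n\ge 3$ can simply be removed. Consider a cake economy with $u_1(y)=y+y^2$ and $u_i(y)=y$ for $i\ge 2$. Then, $v(x)=1+x_1^2$ on $\Delta$. For any continuous and strictly increasing $\varphi$, axiom (F) holds if $u_1^*(y)=\varphi(1+y^2)$. If $n\ge 3$, this economy violates only (A4). If $n=2$, it satisfies (A4) as well. We do not classify the economies that violate (A4). Note also that we have restricted only Harsanyi's axiom, and Harvey's axiom is still imposed on all of $X$.

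\subsection{Related Functional Equations}
For $n=3$, $L=1$ and $\varphi(s)=s^2$, equation (\ref{main}) is the equation of the quantum three-body problem, whose meromorphic solutions were found by Buchstaber and Perelomov (1996). If $\varphi$ is unknown but one of the three inner functions is absent, it has the form of an equation from the theory of means. Kiss and T\'oth (2026) solved that equation, on a square, for differentiable functions. Their partially affine solutions require two inner functions to have affine pieces with the same slope, which is the kind of degeneracy that (A4) excludes.

In geometric terms, the level curves of $x_1,x_2,x_3$ and $v$ form a planar $4$-web, and a non-affine $\varphi$ gives it a third abelian relation. The analytic webs in general position with this property were determined by Lie (1882); see Pereira and Pirio (2015). Our Lemma 3 is an explicit form of the case that we need, and it is classical in substance. The theory does not apply to (\ref{main}) directly, since monotone utility functions may have kinks or singular parts. To exclude these, we start from Lebesgue's differentiation theorem, as Dar\'oczy and P\'ales (2002) did for another composite equation, and later integrate against test functions, as is usual in regularity theory (J\'arai, 2005).

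\section{Conclusion}
We imposed Harsanyi's axiom only on lotteries over feasible allocations. Under (A1)--(A4) and with at least three people, NM utility still coincides with Alt's utility unless the economy is the division of a cake. For a cake and four or more people, the only new freedom on feasible allocations is a common linear term. For a cake and three people, there are further exceptions, and all of them come from cubic curves.

\appendix
\section{Proofs}
Throughout, an interval contains at least two points. We use two standard consequences of the local Cauchy equation; see Rad\'o and Baker (1987).
\begin{itemize}
\item[(P1)] If $\varphi$ is continuous and $\varphi(s+s')=A(s)+B(s')$ on a product of two intervals, then $\varphi$ is affine on some interval of such sums $s+s'$.
\item[(P2)] If $n\ge 3$, the functions $h_i$ are continuous, and $\sum_ih_i(x_i)$ is constant near $x^0$ in $\Delta$, then there exist $\beta\in\mathbb{R}^L$ and $\gamma_i\in\mathbb{R}$ such that $h_i(y)=\beta\cdot y+\gamma_i$ near $x_i^0$.
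\end{itemize}

\subsection{Two Lemmas}
In this subsection, we assume (A1)--(A4) and (\ref{main}).

\vspace{12pt}
\noindent
{\bf Lemma 1}. If $\varphi$ is affine on some interval in $v(\Delta)$, then it is affine on $v(\Delta)$. If $\alpha>0$ is its slope, then there exist $\beta\in\mathbb{R}^L$ and $\gamma_i\in\mathbb{R}$ such that $g_i(y)=\alpha u_i(y)+\beta\cdot y+\gamma_i$ on $\Omega$.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 1}. Suppose that $\psi(s)=\varphi(s)-\alpha s-\gamma$ vanishes near $v(x^0)$, where $x^0\in\Delta$. By (P2), we can choose $\beta$ and $\gamma_i$ so that
\[h_i(y)=g_i(y)-\alpha u_i(y)-\beta\cdot y-\gamma_i\]
vanishes near $x_i^0$. The function $\psi(v(x))-\sum_ih_i(x_i)$ is constant on $\Delta$, and it is zero at $x^0$. Let $U_i$ be the interior of the zero set of $h_i$, and $H=\Delta\cap\prod_iU_i$. It suffices to show that $H=\Delta$.

We claim that if $x\in\Delta$, $h_i(x_i)=0$, and $x_j\in U_j$ for all $j\neq i$, then $x_i\in U_i$. Choose distinct $j,k\neq i$ and a small convex neighborhood $N$ of $x$ in $S_{jk}(x)$. Then, $\psi$ vanishes on $v(N)$, which is an interval by (A4). Choose $y\in N$ such that $v(y)$ is in its interior. For all $z\in\Delta$ near $y$, we have $h_i(z_i)=\psi(v(z))=0$. These $z_i$ fill a neighborhood of $y_i=x_i$, and the claim follows.

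Next, let $x\in H$, and let $y\in S_{12}(x)$ be a limit of points of $H\cap S_{12}(x)$. Then, $h_1(y_1)=h_2(y_2)=0$. By a small transfer between persons $2$ and $3$, we can move $y_2$ into $U_2$ while keeping $y_3$ in $U_3$. Hence, the claim gives $y_1\in U_1$, and a second application gives $y_2\in U_2$. Thus, $H\cap S_{12}(x)$ is open and closed in the convex set $S_{12}(x)$, and so $S_{12}(x)\subset H$. The same holds for every slice.

The classes of points of $\Delta$ that can be joined by finitely many slices are open, and $\Delta$ is connected. Therefore, there is only one class, and $H=\Delta$. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Lemma 2}. If $\varphi$ is not affine on $v(\Delta)$, then the individuals have a common linear preference.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 2}. We use the sup norm and write ${\bf 1}=(1,...,1)\in\mathbb{R}^L$. Fix $x\in\Delta$ and $i\neq j$. Choose $r>0$ such that the ball of radius $5r$ around each $x_k$ is included in $\Omega$. We first show that if $y\in\Delta$, $\|y-x\|<r$ and $\|d\|<r$, then
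\begin{equation}\label{indiff}
u_i(y_i+d)=u_i(y_i)\Leftrightarrow u_j(y_j-d)=u_j(y_j).
\end{equation}
By symmetry, it suffices to exclude the case in which only the left-hand side holds. For $\theta\in[0,1]$ and $s$ near $s_0=u_i(y_i)$, there is a unique $\tau(\theta,s)\in]-2r,2r[$ such that
\[u_i(y_i+\theta d+\tau(\theta,s){\bf 1})=s.\]
This function is continuous, and $\tau(0,s_0)=\tau(1,s_0)=0$. Hence, as $\theta$ varies, $u_j(y_j-\theta d-\tau(\theta,s){\bf 1})$ covers a fixed interval for all $s$ near $s_0$. Thus, the values of $(u_i,u_j)$ on $S_{ij}(y)$ include a product of intervals. Because each $g_k$ is a function of $u_k$, (P1) and Lemma 1 imply that $\varphi$ is affine on $v(\Delta)$. This contradiction proves (\ref{indiff}).

Since $n\ge 3$, we can vary $y_i$ while keeping $y_j=x_j$. Therefore, the set
\[D=\{d|\ \|d\|<r,\ u_i(z+d)=u_i(z)\}\]
is the same for all $z$ with $\|z-x_i\|<r$. For $\|d\|<r/2$, define $\sigma(d)$ by $u_i(x_i+d)=u_i(x_i+\sigma(d){\bf 1})$. Then, $\sigma$ is continuous, $|\sigma(d)|\le\|d\|$, and $d-\sigma(d){\bf 1}\in D$. For $\|d\|,\|d'\|<r/4$, it follows that
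\[u_i(x_i+d+d')=u_i(x_i+\sigma(d){\bf 1}+d')=u_i(x_i+(\sigma(d)+\sigma(d')){\bf 1}).\]
Hence, $\sigma$ is locally additive, and $\sigma(d)=\pi_i\cdot d$ near $0$, where $\pi_i\cdot{\bf 1}=1$. In other words, $u_i(z)$ is a strictly increasing function of $\pi_i\cdot z$ near $x_i$.

The vector $\pi_i$ is uniquely determined and locally constant in $x_i$, and thus it is constant on $\Omega$. Because the intersections of $\Omega$ with hyperplanes are connected, $u_i(z)$ is a strictly increasing function of $\pi_i\cdot z$ on all of $\Omega$. Finally, (\ref{indiff}) implies that $\pi_i=\pi_j$. $\blacksquare$

\subsection{Proof of Theorem 1}
By Lemmas 2 and 1, $\varphi$ is affine on $v(\Delta)$ and
\[a_iu_i^*(y)+b_i=\alpha u_i(y)+\beta\cdot y+\gamma_i,\]
where $\alpha>0$. Suppose that $\beta\neq 0$. For person $i$, each $y\in\Omega$ is indifferent to $\theta_i(y)\omega$ for a unique $\theta_i(y)\in]0,1[$, and $\theta_i$ represents the preference of $i$. The above equation implies that $\beta\cdot y=\theta_i(y)\beta\cdot\omega$. Hence, $\beta\cdot\omega\neq 0$, and $\theta_i(y)=\beta\cdot y/\beta\cdot\omega$ for every $i$. This is a common linear preference, which is a contradiction. Thus, $\beta=0$. Because $u_i$ and $u_i^*$ represent the same nontrivial order, $a_i>0$. $\blacksquare$

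\subsection{Proof of Theorem 2}
Suppose that $n\ge 4$ and (F) holds. Starting from any $x\in\Delta$, make transfers between persons $1$ and $2$, and independently between persons $3$ and $4$. By (A4), the numbers $s=u_1+u_2$ and $s'=u_3+...+u_n$ vary independently over intervals. By (\ref{main}), $\varphi(s+s')$ is the sum of a function of $s$ and a function of $s'$. Hence, 1) follows from (P1) and Lemma 1.

The ``only if'' part of 2) follows from Lemma 1. Conversely, summing the equations in 2), we have $\sum_i\alpha_iu_i^*=v+\beta+\sum_i\gamma_i$ on $\Delta$. Since $\varphi$ is affine on $v(\Delta)$, (F) holds. $\blacksquare$

\subsection{The Local Equation}
From now on, we treat a cake economy with $n=3$. As noted in Section 4.3, the next lemma is a form of the theorems of Lie and Graf--Sauer, together with Abel's addition theorem. We prove it because we need the explicit equations.

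\vspace{12pt}
\noindent
{\bf Lemma 3}. Let $x^0\in\Delta$. Suppose that $f_i,g_i$ are $C^\infty$ near $x_i^0$, and $\chi$ is $C^\infty$ near $s_0=\sum_if_i(x_i^0)$. Suppose also that the numbers $f_i'(x_i^0)$ are distinct and $\chi''(s_0)\neq 0$. Then, the following statements are equivalent.
\begin{itemize}
\item[1)] $\chi(\sum_if_i(x_i))-\sum_ig_i(x_i)$ is constant near $x^0$ in $\Delta$.
\item[2)] The points $(f_i'(x_i^0),g_i'(x_i^0))$ lie on a line of slope $\chi'(s_0)$. Moreover, for some real polynomial $K$ of degree three, (\ref{ham}) and (\ref{ode}) hold near $x_i^0$ and $s_0$, with $f_i,\chi$ in place of $u_i,\varphi$.
\end{itemize}

\noindent
{\bf Proof of Lemma 3}. For distinct $p_1,p_2,p_3$, let $\Pi_i=\prod_{j\neq i}(p_i-p_j)$. We use the identities
\begin{equation}\label{lag}
\sum_i\frac{1}{\Pi_i}=\sum_i\frac{p_i}{\Pi_i}=0,\quad \sum_i\frac{p_i^2}{\Pi_i}=1,\quad \sum_i\frac{p_i^3}{\Pi_i}=\sum_ip_i.
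\end{equation}

Suppose that 1) holds. Put $p_i=f_i'(x_i)$, $q_i=g_i'(x_i)$, $s=\sum_if_i(x_i)$ and $t=\chi'(s)$. Since $\chi''\neq 0$, we can write $\chi''(s)=c(t)$. By 1), $\lambda=q_i-tp_i$ does not depend on $i$. Differentiating, we have
\[(g_i''-tf_i'')dx_i=p_idt+d\lambda,\qquad dt=c\sum_jp_jdx_j.\]
Let $\{i,j,k\}=\{1,2,3\}$. Evaluate the $i$-th and $k$-th equations on a transfer from $j$ to $i$, and subtract. This gives $g_i''-tf_i''=c\Pi_i$, and thus
\begin{equation}\label{dx}
dx_i=\frac{p_idt+d\lambda}{c\Pi_i}.
\end{equation}
Hence, $(t,\lambda)$ is a coordinate system on $\Delta$ near $x^0$, and in these coordinates $\partial_tp_i=p_i\partial_\lambda p_i$. The form $\sum_ip_i^2dx_i$ is closed, because $p_i$ depends only on $x_i$. By (\ref{lag}), it equals $c^{-1}((\sum_ip_i)dt+d\lambda)$. Therefore, $c'+c\sum_i\partial_\lambda p_i=0$. Define
\[R(p,t,\lambda)=c(t)\prod_i(p-p_i(t,\lambda)).\]
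Because $(\partial_t-p\partial_\lambda)(p-p_i)=(p-p_i)\partial_\lambda p_i$, we obtain $(\partial_t-p\partial_\lambda)R=0$.

Let $(t_0,\lambda_0)$ be the coordinates of $x^0$. For $(p,q)$ near $(0,\lambda_0)$ and $t$ near $t_0$, we have shown that $K(p,q)=R(p,t,q-tp)$ does not depend on $t$. Since $R$ is cubic in $p$, we have $(\partial_p+t\partial_q)^4K=0$ for all $t$ in an interval. Hence, all fourth derivatives of $K$ vanish, and $K$ is a polynomial of degree at most three. The identity
\[K(p,tp+\lambda)=c(t)\prod_i(p-p_i)\]
then holds for all $p$. Its leading coefficient gives $K_3(1,t)=c(t)\neq 0$, which is (\ref{ode}). Its value and derivative at $p=p_i$ give $K(p_i,q_i)=0$ and
\[K_p(p_i,q_i)+tK_q(p_i,q_i)=c\Pi_i=g_i''(x_i)-tf_i''(x_i).\]
A transfer between $j$ and $k$ changes $t$ and keeps $x_i$ fixed. Comparing the coefficients of $t$, we obtain (\ref{ham}).

Conversely, suppose that 2) holds, and let $q=t_0p+\lambda_0$ be the given line. Put $c(t)=K_3(1,t)$, so that $c(t_0)\neq 0$. For $(t,\lambda)$ near $(t_0,\lambda_0)$, the polynomial $K(p,tp+\lambda)$ has three simple roots $p_i$ near $f_i'(x_i^0)$, and $K_p+tK_q=c\Pi_i\neq 0$ at $(p_i,tp_i+\lambda)$. Thus, the curve $K=0$ is regular there, and by (\ref{ham}) it is locally parametrized by $(f_i',g_i')$. Define $x_i(t,\lambda)$ by
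\[(f_i'(x_i),g_i'(x_i))=(p_i,tp_i+\lambda).\]
Differentiating and using (\ref{ham}), we obtain (\ref{dx}) again. By (\ref{lag}), $\sum_idx_i=0$, and so $(t,\lambda)$ parametrizes a neighborhood of $x^0$ in $\Delta$. Moreover, for $s=\sum_if_i(x_i)$, we have $ds=dt/c(t)$ and $d\sum_ig_i(x_i)=t\,ds$. Hence, $t$ is a function of $s$ that solves the same initial value problem as $\chi'$. Therefore, $t=\chi'(s)$, and 1) follows. $\blacksquare$

\subsection{Proof of Theorem 3}
We first prove 1). By Lemma 1, $\varphi$ is affine on no interval in $v(\Delta)$. Define
\[f_i=u_i+g_i,\qquad V(x)=\sum_if_i(x_i)=v(x)+\varphi(v(x))\quad (x\in\Delta),\]
and define $\Phi$ on $V(\Delta)$ by $\Phi(s+\varphi(s))=\varphi(s)$. Then, $\Phi$ is increasing, $1$-Lipschitz, and affine on no interval. The curves $w_i=(f_i,g_i)$ are continuous and locally of bounded variation, and
\[w(x):=\sum_iw_i(x_i)=(V(x),\Phi(V(x)))\]
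on $\Delta$. By (A4), $V$ is not constant on any nondegenerate segment of a slice.

We use the $\ell^1$ norm on $\mathbb{R}^2$ and write $D_hf(y)=f(y+h)-f(y)$. The indices $i,j,k$ are always distinct. In Steps 1 and 2, we fix an arbitrary $\bar x\in\Delta$ and $0<r<\min_i\bar x_i$, and put $I_i=[\bar x_i-r,\bar x_i+r]$. For $y\in I_i$, the {\bf chord}
\[C_i(y)=\{x\in\Delta\cap(I_1\times I_2\times I_3)|x_i=y\}\]
is a nondegenerate segment of a slice, and its endpoints are continuous in $y$.

\vspace{12pt}
\noindent
{\bf Step 1}. Each $w_i$ is $C^1$.

\vspace{12pt}
\noindent
{\bf Proof of Step 1}. For small $h>0$, define
\[m(h)=h+\max_i\max\{|D_hw_i(y)|\ |\ y,y+h\in I_i\}.\]
Then, $m(h)\to 0$ as $h\downarrow 0$. We will estimate $D_hw_i(y)$ by using two points of the chord $C_i(y)$ at which $\Phi$ has different slopes.

We begin with the slopes. By compactness, there are finitely many compact intervals $J_\nu$ in the interior of $V(\Delta)$ such that every $V(C_i(y))$ includes one of them. The derivative $\Phi'$ is not almost everywhere constant on $J_\nu$. By Egorov's theorem, there exist $\eta,\kappa>0$ and sets $E_\nu^+,E_\nu^-\subset J_\nu$ of Lebesgue measure greater than $2\eta$ with the following two properties. First,
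\begin{equation}\label{unif}
\Phi(s+\delta)-\Phi(s)=\Phi'(s)\delta+o(\delta)
\end{equation}
uniformly for $s$ in these sets. Second, $\Phi'(s^+)-\Phi'(s^-)\ge\kappa$ whenever $s^\pm\in E_\nu^\pm$.

Next, let $\sigma_j$ be the sum of Lebesgue measure and the variation measures of $f_j$ and $g_j$ on $I_j$. It is finite and has no atoms. Let $\xi_j$ and $\theta_j$ be the densities of Lebesgue measure and of $dw_j$ with respect to $\sigma_j$, so that $\xi_j+|\theta_j|=1$. Reparametrize $I_j$ by the distribution function of $\sigma_j$, and apply Lebesgue's differentiation theorem and Egorov's theorem. We obtain a compact set $Z_j$ in the interior of $I_j$ such that $\sigma_j(I_j\setminus Z_j)<\eta$ and, with $\mu=\sigma_j([z-h,z])$,
\begin{equation}\label{dens}
h=\xi_j(z)\mu+o(\mu),\qquad w_j(z)-w_j(z-h)=\theta_j(z)\mu+o(\mu)
\end{equation}
uniformly for $z\in Z_j$ as $h\downarrow 0$. In particular, $\mu\le 2m(h)$ for small $h$. Since $\sigma_j(\{0<\xi_j<\epsilon\})\to 0$ as $\epsilon\downarrow 0$, we can also arrange that, for some $\epsilon>0$, either $\xi_j=0$ or $\xi_j\ge\epsilon$ at each point of $Z_j$.

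Let $N_k\subset I_k$ be the set of points at which $w_k$ has no finite derivative. It is a Borel set of Lebesgue measure zero. By Fubini's theorem, almost every $y\in I_i$ satisfies
\[\sigma_j(\{z|1-y-z\in N_k\})=0\]
for both orderings $(j,k)$ of the other two indices. Call such a $y$ {\bf generic}, and fix one. Call $x\in C_i(y)$ {\bf good} if $x_j\in Z_j$ and $x_k\notin N_k$ for at least one ordering $(j,k)$.

Transport $\sigma_j$ and $\sigma_k$ to the chord. The set $B$ of points that are not good has measure less than $\eta$ for each of them, and their sum dominates the variation measure of $V$ on the chord. For a continuous function of bounded variation, the outer Lebesgue measure of the image of a set is at most its variation measure. Hence, $V(B)$ has outer measure less than $2\eta$. Therefore, for some $\nu$, there are good points $x^+,x^-\in C_i(y)$ such that $V(x^\pm)\in E_\nu^\pm$.

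Let $x$ be one of these points, with its ordering $(j,k)$, and put $\ell(a,b)=b-\Phi'(V(x))a$. Suppose that $y+h\in I_i$, and transfer $h$ from $j$ to $i$. For small $h$, this changes $V$ by at most $2m(h)$. By (\ref{unif}) and (\ref{dens}),
\[\ell(D_hw_i(y))=\ell(w_j(x_j)-w_j(x_j-h))+o(m(h))=\ell(\theta_j(x_j))\mu+o(m(h)),\]
where the errors are uniform in the generic point $y$. There are two cases.

If $\xi_j(x_j)\ge\epsilon$, then $\mu=h/\xi_j(x_j)+o(m(h))$, again uniformly.

If $\xi_j(x_j)=0$, then $h=o(\mu)$. Consider instead the transfer of $h$ from $j$ to $k$. Since $w_k$ is differentiable at $x_k$, this changes $w$ by $-\theta_j(x_j)\mu+o(\mu)$. Dividing by $\mu$, using (\ref{unif}), and letting $h\downarrow 0$ at this fixed point, we obtain the exact equality $\ell(\theta_j(x_j))=0$.

In both cases, $\ell(D_hw_i(y))=\lambda h+o(m(h))$ uniformly, where $\lambda$ does not depend on $h$ and $|\lambda|\le 1/\epsilon$. The slopes of $\Phi$ at $V(x^+)$ and $V(x^-)$ lie in $[0,1]$ and differ by at least $\kappa$. Solving the two linear equations, we have
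\[D_hw_i(y)=hT_i(y)+o(m(h))\]
uniformly for generic $y$ with $y+h\in I_i$, where $T_i$ is bounded and does not depend on $h$. Generic points are dense, and so $m(h)\le O(h)+o(m(h))$. Hence, $m(h)=O(h)$. It follows that the continuous functions $D_hw_i/h$ are uniformly Cauchy as $h\downarrow 0$ on a dense subset of $[\bar x_i-r,\bar x_i+r/2]$, and thus on the whole interval. Their limit is continuous, and $w_i$ is its integral. This completes the proof of Step 1. $\blacksquare$

\vspace{12pt}
Write $T_i=w_i'$. The $C^1$ map $w$ takes values in the graph of $\Phi$, which has no interior point. Thus, its Jacobian vanishes, which means that
\begin{equation}\label{col}
\det(T_i(x_i),T_j(x_j)-T_k(x_k))=-\det(T_j(x_j),T_k(x_k))
\end{equation}
on $\Delta$. We also have the following property.
\begin{itemize}
\item[(S)] On every nondegenerate segment in $\Delta$ on which $x_i$ is constant, the vectors $T_j(x_j)-T_k(x_k)$ span $\mathbb{R}^2$.
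\end{itemize}
Otherwise, $w$ maps the segment into a line. Since $V$ is not constant on the segment, $\Phi$ is then affine on an interval, which is a contradiction.

\vspace{12pt}
\noindent
{\bf Step 2}. Each $w_i$ is $C^\infty$.

\vspace{12pt}
\noindent
{\bf Proof of Step 2}. Fix $y_0\in I_i$. For a $C^\infty$ function $\zeta$ with compact support in the interior of $I_j\cap(1-y_0-I_k)$, and for $y$ near $y_0$, define
\begin{align*}
A_\zeta(y)&=\int\zeta(z)(T_j(z)-T_k(1-y-z))dz,\\
B_\zeta(y)&=\int\det(\zeta(z)T_j(z),T_k(1-y-z))dz.
\end{align*}
The function $A_\zeta$ is $C^\infty$, and $\det(T_i,A_\zeta)=-B_\zeta$ by (\ref{col}). By (S), we can choose $\zeta_1,\zeta_2$ so that $A_{\zeta_1}(y_0)$ and $A_{\zeta_2}(y_0)$ are linearly independent. Hence, near $y_0$,
\begin{equation}\label{conv}
T_i=B_{\zeta_1}M_1+B_{\zeta_2}M_2,
\end{equation}
where $M_1,M_2$ are vector-valued $C^\infty$ functions.

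Define
\[m_1(h)=h+\max_i\max\{|T_i(y)-T_i(y')|\ |\ y,y'\in I_i,\ |y-y'|\le h\}.\]
Each $B_\zeta$ is a difference of two convolutions, and in a convolution we can put one difference operator on each factor. Thus, $D_hB_\zeta=O(m_1(h))$ and $D_hD_{h'}B_\zeta=O(m_1(h)m_1(h'))$ near $y_0$. By (\ref{conv}) and compactness, there exist $M,\delta>0$ such that
\[|D_hD_{h'}T_i(y)|\le Mm_1(h)m_1(h')\]
for all $i$, $y\in I_i$ and $h,h'\in]0,\delta]$. Decrease $\delta$ so that $Mm_1(\delta)\le 1/2$, and average over $h'\in]0,\delta]$. Because
\[\int_0^\delta D_hT_i(y+h')dh'=\int_0^hD_\delta T_i(y+z)dz=O(h),\]
we obtain $|D_hT_i(y)|\le O(h)+m_1(h)/2$ uniformly. Hence, $m_1(h)=O(h)$. Since $\bar x$ is arbitrary, all $T_i$ are locally Lipschitz on $]0,1[$.

The convolution of two compactly supported Lipschitz functions is $C^1$, and that of two compactly supported $C^N$ functions is $C^{2N}$. Therefore, repeated use of (\ref{conv}) shows that all $T_i$ are $C^\infty$. This completes the proof of Step 2. $\blacksquare$

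\vspace{12pt}
\noindent
{\bf Step 3}. Each $w_i$ is real analytic. Moreover, $\varphi$ is real analytic on $J$, and $\varphi'>0$ and $\varphi''\neq 0$ there.

\vspace{12pt}
\noindent
{\bf Proof of Step 3}. By (A4), the points $x$ at which the three numbers $f_i'(x_i)$ are distinct form an open and dense subset of $\Delta$. At such a point, $V$ is a submersion, and so $\Phi$ is $C^\infty$ near $V(x)$. Since $\Phi$ is affine on no interval, those points that also satisfy $\Phi''(V(x))\neq 0$ form a dense set $\Delta'$. Apply Lemma 3 to $(f_i,g_i,\Phi)$ at $x\in\Delta'$. Then, $T_i$ solves a polynomial differential equation near $x_i$. Hence, each $T_i$ is analytic on an open and dense subset of $]0,1[$.

Choose any $y_0\in]0,1[$. By (S) and continuity, there exist $z_1,z_2$ such that the two vectors $T_j(z_l)-T_k(1-y_0-z_l)$ are linearly independent and $T_k$ is analytic at both points $1-y_0-z_l$. Put $x_i=y$ and $x_j=z_l$ in (\ref{col}). We obtain a nonsingular linear system for $T_i(y)$ whose coefficients are analytic near $y_0$. Thus, $T_i$ is analytic everywhere.

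Next, fix $x^0\in\Delta'$. By Lemma 3, $\Phi''=c(\Phi')$ near $V(x^0)$ for some polynomial $c$. Let $\Psi$ be the maximal solution of this equation that agrees with $\Phi$ near $V(x^0)$, and let $J^*$ be its open interval of definition. Then, $\Psi$ is analytic. Moreover, $\Psi''$ never vanishes, because $\Psi'$ is a nonconstant solution of an autonomous scalar equation.

Move along the segment from $x^0$ to any $x\in\Delta$. By analyticity, $\Psi(V)=\sum_ig_i=\Phi(V)$ until $V$ leaves $J^*$. If it did leave $J^*$, then $\Psi$ would agree with $\Phi$ between $V(x^0)$ and a finite endpoint of $J^*$. Then, $\Psi'$ would be bounded there, which contradicts maximality. Therefore, $V(\Delta)\subset J^*$ and $\Phi=\Psi$ on $V(\Delta)$.

Since $\Phi'$ is strictly monotone with values in $[0,1]$, we have $0<\Phi'<1$ in the interior of $V(\Delta)$. Hence, $S\mapsto S-\Phi(S)$ is an analytic diffeomorphism from this interior onto $J$. From $\varphi(S-\Phi(S))=\Phi(S)$, we see that $\varphi$ is analytic on $J$, with
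\[\varphi'=\frac{\Phi'}{1-\Phi'}>0,\qquad \varphi''=\frac{\Phi''}{(1-\Phi')^3}\neq 0.\]
This completes the proof of Step 3. $\blacksquare$

\vspace{12pt}
By (A4), there exists $x^0\in\Delta$ at which the numbers $u_i'(x_i^0)$ are distinct. At this point $v$ is a submersion, and so $v(x^0)\in J$. Lemma 3, applied to $(u_i,g_i,\varphi)$, gives (C) and a polynomial $K$ for which (\ref{ham}) and (\ref{ode}) hold locally. By Step 3, they hold on $]0,1[$ and on $J$. This proves 1).

To prove 2), note that solutions of (\ref{ham}) and (\ref{ode}) are analytic. By (C) and Lemma 3, $\varphi(v(x))-\sum_ig_i(x_i)$ is constant near $x^0$, and thus on the connected open set $\{x\in\Delta|v(x)\in J\}$. This set is dense by (A4). Hence, the function is constant on $\Delta$, and (F) holds. If all $u_i$ are strictly concave, then $v$ has no minimizer and at most one maximizer in $\Delta$, and so the above set is indeed connected.

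To prove 3), let $t_0>0$ be the slope of the line. The restriction of $K$ to the line has exactly three roots, and thus $K_3(1,t_0)\neq 0$. Solve the differential equations in (\ref{ham}) near $y=1/3$, with the three points as the initial values of $(u_i',g_i')$. Since $K$ is constant along solutions, the first equation in (\ref{ham}) also holds. Solve (\ref{ode}) near $s_0=\sum_iu_i(1/3)$ with $\varphi'(s_0)=t_0$. By Lemma 3, after adding a constant to $\varphi$, equation (\ref{main}) holds near $(1/3,1/3,1/3)$. Put $y_\varepsilon=1/3+\varepsilon(y-1/3)$ and
\[\tilde u_i(y)=\frac{u_i(y_\varepsilon)}{\varepsilon},\qquad \tilde u_i^*(y)=\frac{g_i(y_\varepsilon)}{\varepsilon},\qquad \tilde\varphi(s)=\frac{\varphi(\varepsilon s)}{\varepsilon}.\]
For small $\varepsilon>0$, the functions $\tilde u_i,\tilde u_i^*$ are defined and strictly increasing on $]0,1[$, and so is $\tilde\varphi$ on the range of $\sum_i\tilde u_i$ over $X$. Hence, they define an economy that satisfies (A1)--(A3). The derivatives $\tilde u_i'$ have disjoint ranges, and thus (A4) holds. Finally, (\ref{main}) holds on all of $\Delta$, and (\ref{ham}) and (\ref{ode}) hold with $\varepsilon K$. This completes the proof. $\blacksquare$

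\subsection{Proof of Corollary 1}
Exchanging $x_i$ and $x_j$ in (\ref{main}), we find that $g_i-g_j$ is constant. Hence, the three arcs $(u',g_i')$ are a single analytic arc $T$. By analyticity, it lies in one irreducible component of the complex curve $K=0$. This component is not a line by (S), and it contains three distinct collinear points by (C). Therefore, $K$ is irreducible.

Since $T$ is a nonconstant solution of (\ref{ham}), it avoids the singular points of the curve and $T'\neq 0$. The points $T(1/3-h)$, $T(1/3)$ and $T(1/3+h)$ are collinear for all small $h$, and so $T(1/3)$ is a flex. By the standard reduction of an irreducible cubic, a complex projective transformation sends this flex to infinity and the curve to
\[Y^2=4Z^3-c_2Z-c_3.\]
It sends the form $-dp/K_q$ to a nonzero constant multiple of $dZ/Y$. By rescaling $Z$ and $Y$, we may assume that the constant is one. By (\ref{ham}), this form equals $dz$ along $T(1/3+z)$. Hence, $(Z,Y)=(\wp(z),\wp'(z))$, where $\wp$ is the Weierstrass function with invariants $c_2,c_3$. The coordinate $p=u'$ is a ratio of two affine functions of $(Z,Y)$, which proves the formula.

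Now, suppose that $u'(y)=y^{-\rho}$ with $\rho>0$. The formula extends $u'$ to a meromorphic function on $\mathbb{C}$, and so $\rho$ is an integer. The function $\wp$ has a nonzero complex period unless $c_2=c_3=0$, while $y^{-\rho}$ has none. Therefore, $\wp(z)=z^{-2}$. Multiplying the numerator and the denominator by $z^3$, we obtain
\[Q_1(z)=(z+1/3)^\rho Q_2(z),\]
where $Q_1,Q_2$ are nonzero linear combinations of $1$, $z$ and $z^3$. Hence, $\rho\le 3$. If $\rho=3$, then $Q_2$ is constant and $Q_1$ has a nonzero term in $z^2$, which is impossible. Thus, $\rho\in\{1,2\}$. The table in Section 3 shows that both values occur. $\blacksquare$

\section*{References}

\begin{description}
\item{[1]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

\item{[2]} Atkinson, A. B. 1970. On the Measurement of Inequality. J. Econ. Theory 2, 244-263.

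\item{[3]} Buchstaber, V. M., Perelomov, A. M. 1996. On the Functional Equation Related to the Quantum Three-Body Problem. Amer. Math. Soc. Transl. (2) 175, 15-34.

\item{[4]} Dar\'oczy, Z., P\'ales, Zs. 2002. Gauss-Composition of Means and the Solution of the Matkowski--Sut\^o Problem. Publ. Math. Debrecen 61, 157-218.

\item{[5]} Dyer, J. S., Sarin, R. K. 1982. Relative Risk Aversion. Manag. Sci. 28, 875-886.

\item{[6]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8, 289-306.

\item{[7]} Graf, H., Sauer, R. 1924. \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. Sitzungsber. Bayer. Akad. Wiss., Math.-Naturwiss. Abt., 119-156.

\item{[8]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[9]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

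\item{[10]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[11]} J\'arai, A. 2005. Regularity Properties of Functional Equations in Several Variables. Springer, New York.

\item{[12]} Kiss, T., T\'oth, P. 2026. Improved Regularity for a Composite Functional Equation Stemming from the Theory of Means. arXiv:2602.15541.

\item{[13]} Lie, S. 1882. Bestimmung aller Fl\"achen, die in mehrfacher Weise durch Translationsbewegung einer Curve erzeugt werden. Arch. Math. Naturvidensk. 7, 155-176.

\item{[14]} Pereira, J. V., Pirio, L. 2015. An Invitation to Web Geometry. Springer, Cham.

\item{[15]} Qin, W., Rommeswinkel, H. 2022. Additive Representations on a Simplex. J. Math. Econ. 103.

\item{[16]} Rad\'o, F., Baker, J. A. 1987. Pexider's Equation and Aggregation of Allocations. Aequationes Math. 32, 227-239.
\end{description}

\end{document}
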